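# Robust Multi-Task Feature Learning from Tasks Too Small to Learn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task feature learning seeks the $r$ features, out of $d$, that are shared by $m$ regression tasks when some tasks are outliers. Pooling matters most when each task has $n<r$ samples, so that no task could be learned even if the features were known. We determine what outliers cost in this regime, for Gaussian designs and arbitrary weights. Error is the fraction of response variance lost on the retained tasks. When an adversary rewrites a fixed fraction of the tasks, the minimax error in high dimension is of order $\frac rn(\frac{\log d}{m})^{1/2}+\frac{\sqrt r}{n}$. Thus about $\sqrt r$ samples per task are necessary, and beyond that point outliers do not increase the number of tasks needed.

They do make computation harder. We give a semidefinite program that selects features and discards tasks jointly, with error $\frac rn(\frac{\log d}{m})^{1/4}+\frac{\sqrt r}{n}$. Time $d^{O(D)}$ divides the first term by $D^{1/4}$, and we prove a matching lower bound against statistics that involve $D$ features at a time. Under a bipartite planted clique conjecture, at $n\asymp\sqrt r$ every polynomial-time method needs $r^{2-o(1)}$ tasks, although $O(r\log d)$ suffice. If outlier tasks merely have arbitrary weights, the gap disappears, and both sparsity patterns can be recovered exactly at the optimal signal strength.

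**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-task learning, feature selection, outlier tasks, statistical-computational gap

## 1. INTRODUCTION

Multi-task feature learning selects one small set of features for many prediction problems. Gong, Ye and Zhang [10] observed that some tasks usually break the common pattern. They wrote the weight matrix as $W=P+Q$, where the $r$ nonzero rows of $P$ are the shared features and the nonzero columns of $Q$ are the outlier tasks, and they asked for both sets at once. Their experiment on this question has 40 shared features and only 20 samples per task. Such tasks are too small to learn, but many of them together may still reveal the features.

To our knowledge, no theory with outlier tasks covers this regime. Analyses of the group Lasso need $n\gtrsim r$ samples per task [18, 19], and robust multi-task methods proceed by estimating the weights [5, 9, 10, 15, 25, 26]. Without outliers, about $(r/n)^2\log d$ tasks are necessary and sufficient when $n<r$ [22]. However, each task moves the evidence for a shared feature by only about $n/r$ standard deviations. A fraction $n/r$ of corrupted tasks can therefore cancel the evidence for any one feature.

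We show that a constant fraction can nevertheless be tolerated, and we find the price. In the following summary the fraction is fixed, $d\ge r^4$ and $\log m=O(\log d)$. Our contributions are:

(1) We find the minimax error, with no assumption on the size or distribution of the weights. Features can be learned exactly when $n\gtrsim\sqrt r$ and $m\gtrsim(r/n)^2\log d$.

(2) We give a polynomial-time algorithm that succeeds with about $(r/n)^4\log d$ tasks, and a hierarchy that trades time for tasks. We match the tradeoff with a low-degree lower bound. At $n\asymp\sqrt r$, where the gap is widest, we also give a reduction that applies to all polynomial-time algorithms.

(3) We show that outliers with arbitrary fixed weights, as in [10], cause no such gap. For them we recover the shared features and the outlier tasks exactly, at the signal strengths needed to locate a single row or a single column.

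**Organization:** Section 2 gives the formulation and Section 3 the algorithm. Section 4 states the bounds. Section 5 discusses earlier work, Section 6 illustrates the results, and Section 7 concludes. Proofs are in the Appendix.

**Notations:** Features are indexed by $j\in\mathbb N_d=\{1,\dots,d\}$ and tasks by $i\in\mathbb N_m$. The $i$-th column of a matrix $W$ is $\mathbf w_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $L=\log(dm)$. The letters $C$ and $\kappa$ denote large and small positive universal constants that may change between occurrences. The letter $A$ denotes one fixed, sufficiently large universal constant.

## 2. THE PROPOSED FORMULATION

Task $i$ has a data matrix $X_i\in\mathbb R^{d\times n}$ and a response $\mathbf y_i\in\mathbb R^n$, where $d,n\ge2$. We are given a bound $r\ge1$ on the number of shared features and a bound $c$ on the number of outlier tasks. We assume $1\le c\le m/8$ and put $\varepsilon=c/m$. Define the scores

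$$\mathbf z_i=X_i\mathbf y_i/\|\mathbf y_i\|,\qquad e_{ji}=z_{ji}^2-1, \tag{1}$$

with $\mathbf z_i=0$ if $\mathbf y_i=0$. Under the model of Section 4, $e_{ji}$ has mean zero if task $i$ ignores feature $j$, and positive mean otherwise.

We do not fit any weights. We look for $r$ rows and $c$ columns whose removal leaves scores that look like noise. Let

$$\Phi(k)=k\sqrt{L/m}+\varepsilon\sqrt k\,\log(1/\varepsilon). \tag{2}$$

The formulation is to find $\hat{\mathcal S}\subseteq\mathbb N_d$ and $\hat{\mathcal O}\subseteq\mathbb N_m$ with $|\hat{\mathcal S}|\le r$ and $|\hat{\mathcal O}|\le c$ such that

$$\sum_{j\in\mathcal T}\sum_{i\in\mathcal I}e_{ji}\le Am\,\Phi(|\mathcal T|)\quad\text{whenever }\ \mathcal T\cap\hat{\mathcal S}=\emptyset,\ \ \mathcal I\cap\hat{\mathcal O}=\emptyset,\ \ |\mathcal I|\ge m-2c. \tag{3}$$

Because $\mathcal I$ may omit any $c$ further tasks, undetected outliers cannot hide a set of useful features by contributing negative scores.

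## 3. OPTIMIZATION ALGORITHM

Direct search for a solution of Eq. (3) takes exponential time, so we relax it. Think of $u_j$ as indicating that feature $j$ is left out, and of $v_i$ as indicating that task $i$ is kept. We use symmetric matrices $G,M_1,\dots,M_m$ indexed by $\{0\}\cup\mathbb N_d$. They stand for $(1,\mathbf u)(1,\mathbf u)^T$ and its multiples $v_iG$. Write

$$u_j=G_{0j},\qquad v_i=(M_i)_{00},\qquad s_{ji}=(M_i)_{0j},$$

and let $M_i'$ be $M_i$ without row and column $0$. Fix an integer $D\ge2$. With one more symmetric variable $N\in\mathbb R^{d\times d}$, the constraints are

$$0\preceq M_i\preceq G,\qquad G_{00}=1,\qquad G_{jj}=u_j,\qquad s_{ji}\ge\max(0,u_j+v_i-1), \tag{4}$$

$$\sum_j(1-u_j)\le r,\qquad \sum_i(1-v_i)\le c,\qquad \sum_i\operatorname{diag}(\mathbf e_i)M_i'\operatorname{diag}(\mathbf e_i)\preceq N, \tag{5}$$

$$\sum_{j\in\mathcal T}\sum_i s_{ji}e_{ji}\le Am\,\Phi(|\mathcal T|)\quad\text{for all }\mathcal T\subseteq\mathbb N_d, \tag{6}$$

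$$N_{jj}\le Am,\qquad \sum_{j,l\in\mathcal T,\ j\ne l}N_{jl}\le A|\mathcal T|^{3/2}\sqrt{mL}\quad\text{for all }|\mathcal T|\le D. \tag{7}$$

The algorithm takes any feasible point and returns

$$\hat{\mathcal S}=\{j:u_j<2/3\},\qquad \hat{\mathcal O}=\{i:v_i<2/3\}. \tag{8}$$

It returns empty sets if the program is infeasible. Although Eq. (7) examines only $D$ features at a time, it limits the influence of a few tasks on feature sets of every size.

**THEOREM 1.** *Let $2\le D\le m/L$. For any data and any feasible point, $|\hat{\mathcal S}|\le3r$, $|\hat{\mathcal O}|\le3c$, and $s_{ji}\ge1/3$ for $j\notin\hat{\mathcal S}$, $i\notin\hat{\mathcal O}$. Moreover, every set $\mathcal T$ of $k$ features satisfies*

$$\sum_{i=1}^m\Big(\sum_{j\in\mathcal T}s_{ji}e_{ji}\Big)^2\le2A\big(mk+k^2\sqrt{mL/D}\big). \tag{9}$$

### 3.1 Implementation details

For each $k$, Eq. (6) bounds the sum of the $k$ largest of $d$ linear forms, which has a linear programming description of size $O(d)$. The feasible set is bounded. The program is therefore solvable in time $d^{O(D)}\operatorname{poly}(m,n)$, which is polynomial for $D=2$. As is customary, we ignore exponentially small numerical errors.

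For exact recovery we use a *refined algorithm*. It takes three disjoint groups of $\lfloor n/3\rfloor$ samples from each task and computes separate scores from each group.

1. From the first group, compute $\hat{\mathcal S}$ with $D=2$.
2. From the second, compute $\mathcal O'=\{i:\sum_{j\notin\hat{\mathcal S}}e_{ji}>A\sqrt{dL}\}$.
3. From the third, return $\tilde{\mathcal S}=\{j:\sum_{i\notin\mathcal O'}e_{ji}>A\sqrt{mL}\}$ and $\tilde{\mathcal O}=\{i:\sum_{j\notin\tilde{\mathcal S}}e_{ji}>A\sqrt{dL}\}$.

## 4. THEORETICAL ANALYSIS

### 4.1 Basic Assumption

We allow two kinds of outliers: tasks with arbitrary weights, and tasks with arbitrary data.

**ASSUMPTION 1.** *The weight matrix $W=P+Q$ is fixed. The nonzero rows of $P$ lie in a set $\mathcal S$ with $|\mathcal S|\le r$, and the nonzero columns of $Q$ lie in a set $\mathcal O$. The clean data are $\mathbf y_i=X_i^T\mathbf w_i+\sigma_i\boldsymbol\delta_i$, where all entries of all $X_i$ and $\boldsymbol\delta_i$ are independent standard normal variables and $\|\mathbf w_i\|^2+\sigma_i^2>0$. After seeing everything, an adversary replaces the data of a set $\mathcal B$ of tasks arbitrarily, subject to $|\mathcal B|\le b\le c$ and $|\mathcal O\cup\mathcal B|\le c$.*

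The case $b=0$ is the model of [10] with Gaussian designs. Our algorithms do not know $b$ or the $\sigma_i$. Put

$$\rho_{ji}=\frac{w_{ji}}{\sqrt{\|\mathbf w_i\|^2+\sigma_i^2}},\qquad \operatorname{err}=\frac1m\sum_{i\notin\hat{\mathcal O}\cup\mathcal O\cup\mathcal B}\ \sum_{j\notin\hat{\mathcal S}}\rho_{ji}^2. \tag{10}$$

The inner sum is the increase in the best achievable normalized mean squared error of task $i$ when only the features $\hat{\mathcal S}$ may be used. Hence $0\le\operatorname{err}\le1$. We call a procedure *admissible* if it always returns $|\hat{\mathcal S}|\le3r$ and $|\hat{\mathcal O}|\le3c$.

### 4.2 Upper Bounds

We first allow unlimited computation.

**THEOREM 2.** *Under Assumption 1, let $m\ge L$. With probability at least $1-1/(dm)$, Eq. (3) has a solution, and every solution satisfies*

$$\operatorname{err}\le\frac Cn\Big(r\sqrt{L/m}+\varepsilon\sqrt r\,\log(1/\varepsilon)\Big). \tag{11}$$

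Our main algorithmic result bounds the signal in every set of features that the relaxation leaves out.

**THEOREM 3.** *Under Assumption 1, let $D\ge2$ and $m\ge DL^3$, and put*

$$\gamma=\sqrt{\frac Lm}+\sqrt{\frac bm}\,\Big(\frac{L}{Dm}\Big)^{1/4}.$$

*With probability at least $1-1/(dm)$, Eqs. (4)–(7) are feasible, and for every feasible point and every set $\mathcal T$ disjoint from $\hat{\mathcal S}$,*

$$\frac1m\sum_{i\notin\hat{\mathcal O}\cup\mathcal B}\ \sum_{j\in\mathcal T}\rho_{ji}^2\le\frac Cn\Big(|\mathcal T|\gamma+\sqrt{\varepsilon|\mathcal T|}\Big). \tag{12}$$

*In particular, $\operatorname{err}\le C(r\gamma+\sqrt{\varepsilon r})/n$.*

The term of order $m^{-1/4}$ comes from rewritten tasks alone. When there are none, we can also identify both sparsity patterns.

**THEOREM 4.** *Under Assumption 1, let $b=0$, $n\ge6$ and $2L^3\le m\le d$. Suppose that, for a sufficiently large universal constant $A'$,*

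$$n\sum_{i\in\mathcal I}\rho_{ji}^2\ge A'\sqrt{mL}\quad\text{for all }j\in\mathcal S,\ |\mathcal I|\ge m-5c, \tag{13}$$

$$n\sum_{j\in\mathcal T}\rho_{ji}^2\ge A'\sqrt{dL}\quad\text{for all }i\in\mathcal O,\ |\mathcal T|\ge d-3r. \tag{14}$$

*Then the refined algorithm returns $\tilde{\mathcal S}=\mathcal S$ and $\tilde{\mathcal O}=\mathcal O$ with probability at least $1-2/(dm)$.*

Some trimming in these conditions is necessary, since an isolated entry can be attributed to its row or to its column. Both thresholds have the optimal order when $\log d\asymp\log m$. Indeed, let all of $W$ vanish except for one row, or one column, of equal magnitudes and random signs. By Eq. (21) below and Fano's inequality, the row cannot be reliably located if $n\sum_i\rho_{ji}^2\le\kappa\sqrt{m\log d}$. The same holds for the column if $n\sum_j\rho_{ji}^2\le\kappa\min(n,\sqrt{d\log m})$.

### 4.3 Lower Bounds

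Throughout this subsection $b=c$. The first bound shows that Theorem 2 is optimal up to the factor $\log(1/\varepsilon)$ when $\log m=O(\log d)$.

**THEOREM 5.** *Let $d\ge\max(r,12)^4$ and $m\ge\log d$. For every admissible procedure there is an instance of Assumption 1 on which, with probability at least $1/2$,*

$$\operatorname{err}\ge\kappa\min\Big\{1,\ \frac1n\Big(r\sqrt{\frac{\log d}m}+\varepsilon\sqrt r\Big)\Big\}. \tag{15}$$

A statistic has *feature degree at most $D$* if it is a sum of square-integrable terms, each depending on the responses and on at most $D$ features, across all tasks. This class contains every polynomial of degree $D$ in the data. Let $\mathbb H_0$ be the law of $2m$ tasks whose designs and responses have independent standard normal entries.

**THEOREM 6.** *Let $d\ge r^4$ and $1\le D\le m/\log d$, and put*

$$\tau=\min\Big\{\frac n{2r},\ \kappa\sqrt\varepsilon\,\Big(\frac{\log d}{Dm}\Big)^{1/4}\Big\}.$$

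*There is a law $\mathbb H_1$ for $2m$ tasks with the following properties.*

*(a) Every statistic $f$ of feature degree at most $D$ satisfies*

$$|\mathbb E_{\mathbb H_1}f-\mathbb E_{\mathbb H_0}f|\le2d^{-1/8}\sqrt{\operatorname{Var}_{\mathbb H_0}f}. \tag{16}$$

*(b) Let $c\ge30$ and $\tau\ge C\sqrt{\varepsilon/r}$. An admissible procedure that has $\operatorname{err}<r\tau/(4n)$ with probability at least $0.9$ on every instance yields, at polynomial extra cost, a test between $\mathbb H_0$ and $\mathbb H_1$ with both error probabilities at most $1/5$.*

So wherever the $m^{-1/4}$ term dominates in Theorem 3, improving it by more than a constant requires solving a problem that feature degree $D$ cannot solve. This is unconditional, but it concerns a restricted class of statistics, and such bounds are only evidence about general algorithms [4].

For general algorithms we use the $k$-partite bipartite planted clique conjecture of Brennan and Bresler [3]. Consider a random bipartite graph of density $1/2$ with polynomially related sides $N_1,N_2$. The conjecture says that no polynomial-time test detects a planted biclique with sides $o(\sqrt{N_1})$ and $o(\sqrt{N_2})$, even if it has one vertex in each part of given equipartitions of the two sides.

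**THEOREM 7.** *Fix $\varepsilon_*\in(0,1/8)$, $\alpha\in(0,1)$ and a constant $K\ge C$. Let $r\to\infty$ with*

$$d=r^4,\qquad n=\lceil2K\sqrt r\rceil,\qquad m=\lceil r^{2-\alpha}\rceil,\qquad c=\lceil\varepsilon_*m\rceil.$$

*Under the conjecture, no randomized polynomial-time admissible procedure has $\operatorname{err}\le1/10$ with probability at least $0.9$ on every instance.*

For these $n$ and $d$ and large $K$, Theorem 2 reaches error $1/10$ once $m\ge rL$. Theorem 3 reaches it in polynomial time once $m\ge r^2L$.

## 5. RELATED WORK

(1) The bounds in [10] rest on two restricted eigenvalues for a pair of perturbations $(\Gamma_P,\Gamma_Q)$. Both vanish as soon as there is a shared feature $j$ and an outlier task $i$: take $\Gamma_P=-\Gamma_Q$ supported on the entry $(j,i)$. Theorem 4 obtains both patterns without such an assumption. Later robust methods [9, 15, 25, 26] estimate weights that lie near a common vector or subspace. In our regime the weights cannot be estimated.

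(2) Ramesh, Murthy and Tyagi [22] found the task complexity for $n<r$ without outliers. Our scores are a normalized form of their statistic, and the first term of Eq. (15) corresponds to their lower bound. In [23] they separate a mixture of disjoint supports using a number of tasks proportional to $(r/n)^4$. That model has no arbitrary tasks, and no matching lower bound is given.

(3) The closest methods come from robust sparse mean estimation. Second-moment certificates for it appear in [1], and its quadratic gap is studied in [6, 3]. We take from [6, 3] the idea of outliers that cancel a first moment, and from [3] the use of entrywise rejection sampling. Those results concern samples with a common mean. Here every related task has its own mean score vector, with entries as large as $n-1$, so genuine tasks violate the covariance conditions used to expose outliers. We handle this by removing rows and columns jointly.

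(4) Eq. (3) is a form of resilience [24]. Semidefinite relaxations of outlier indicators appear in [13, 16], and Eq. (8) is the threshold rounding used for vertex cover [11]. Trading samples for a search over $D$-subsets is known in sparse PCA [7, 8]. Feature degree is an instance of coordinate degree [12, 17].

## 6. AN ILLUSTRATION

Fix $\varepsilon$ and a small constant target error, and let $C\sqrt r\le n\le r$. Table 1 gives the resulting numbers of tasks, subject to $\log m=O(\log d)$ and the side conditions of the theorems.

**Table 1: Order of the number of tasks.**

| Outlier tasks | Time | Tasks | Lower bound |
|---|---|---|---|
| Arbitrary weights | Polynomial | $(r/n)^2\log d$ | Holds without outliers |
| Arbitrary data | Unlimited | $(r/n)^2\log d$ | Theorem 5 |
| Arbitrary data | $d^{O(D)}$ | $\big((r/n)^2+(r/n)^4/D\big)\log d$ | Theorem 6, feature degree $D$ |
| Arbitrary data | Polynomial | $(r/n)^4\log d$ | Theorem 7, at $n\asymp\sqrt r$ |

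For example, at $n=r^{3/4}$ the features are determined by about $\sqrt r\log d$ tasks, while the polynomial-time method uses about $r\log d$. If $n\le\kappa\varepsilon\sqrt r$, no number of tasks suffices against arbitrary data.

## 7. CONCLUSIONS

Shared features can be learned from about $\sqrt r$ samples per task despite a constant fraction of arbitrary tasks. Statistically this takes no more tasks than the clean problem. Computationally the factor $(r/n)^2$ is squared.

Three limitations remain. Away from $n\asymp\sqrt r$, our computational lower bound covers only statistics of bounded feature degree. For vanishing $\varepsilon$, the efficient method has the term $\sqrt{\varepsilon r}/n$ where the lower bound has $\varepsilon\sqrt r/n$. Finally, we have treated only isotropic Gaussian designs.

## APPENDIX

We prove six lemmas and then the theorems. We use the following standard facts, where $f$ is a function of a standard Gaussian vector.

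- If $f$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$ and $\operatorname{Var}f\le1$ [2].
- If $f$ is locally Lipschitz, then $\mathbb Ee^{f-\mathbb Ef}\le\mathbb E\exp(\pi^2\|\nabla f\|^2/8)$ [20].
- If $f$ is a polynomial of degree $q$, then $\|f\|_{L^4}\le3^{q/2}\|f\|_{L^2}$ [14].
- Grothendieck's inequality [21]: for vectors $\mathbf g_j,\mathbf h_i$ of norm at most one, $\sum a_{ji}\langle\mathbf g_j,\mathbf h_i\rangle\le2\max\sum a_{ji}\omega_j\omega_i'$, where the maximum is over signs.

Lemmas 1–3 concern the clean data, before any task is rewritten. Put $\theta_{ji}=(n-1)\rho_{ji}^2$.

**LEMMA 1.** *There are random matrices $\Xi,\Xi'$, each with independent centered columns, such that*

$$\theta_{ji}/4+\xi_{ji}\le e_{ji}\le3\theta_{ji}+\xi_{ji}', \tag{17}$$

*and $\xi_{ji}=e_{ji}$ when $\rho_{ji}=0$. For every fixed $V\in[-1,1]^{d\times m}$ and $t>0$,*

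$$\Pr\big(|\langle V,\Xi\rangle|>C(\|V\|_F\sqrt t+t)\big)\le2e^{-t}, \tag{18}$$

*and the same holds for $\Xi'$.*

PROOF. Fix a task and rescale its response so that $\mathbf y\sim N(0,I_n)$. Gaussian conditioning on $\mathbf y$ gives, in distribution,

$$\mathbf z=\boldsymbol\rho\|\mathbf y\|+(I-\boldsymbol\rho\boldsymbol\rho^T)^{1/2}\mathbf g, \tag{19}$$

with $\mathbf g\sim N(0,I_d)$ independent of $\mathbf y$. Hence $\mathbb Ee_j=\theta_j$. The matrix $[\boldsymbol\rho,(I-\boldsymbol\rho\boldsymbol\rho^T)^{1/2}]$ has orthonormal rows, so $\mathbf z$ is a 1-Lipschitz function of $(\mathbf y,\mathbf g)$.

Let $\mu_j=\mathbb Ez_j$, $\zeta_j=z_j-\mu_j$ and $q_j=\zeta_j^2-\mathbb E\zeta_j^2$. Since $\mathbb E\zeta_j^2\le1$, we have $\theta_j\le\mu_j^2\le\theta_j+1$. If $\theta_j<8$, set $\xi_j=\xi_j'=e_j-\theta_j=2\mu_j\zeta_j+q_j$. Otherwise set $\xi_j=-q_j$ and $\xi_j'=2q_j$. In the second case Eq. (17) follows from

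$$\mu_j^2/2-\zeta_j^2\le z_j^2\le2\mu_j^2+2\zeta_j^2.$$

In every case the derivative of $\xi_j$ or $\xi_j'$ in $z_j$ is at most $6+4|\zeta_j|$ in absolute value. Let $\max_j|a_j|\le1/13$. The gradient inequality gives

$$\mathbb Ee^{\langle\mathbf a,\boldsymbol\xi\rangle}\le e^{90\|\mathbf a\|^2}\,\mathbb E\exp\Big(40\sum_ja_j^2\zeta_j^2\Big).$$

With an independent standard normal vector $\mathbf g'$, the last expectation equals $\mathbb E\exp(\sqrt{80}\sum_ja_jg_j'\zeta_j)$. Lipschitz concentration, conditionally on $\mathbf g'$, bounds it by

$$\mathbb E\exp\Big(40\sum_ja_j^2g_j'^2\Big)=\prod_j(1-80a_j^2)^{-1/2}\le e^{80\|\mathbf a\|^2}.$$

Multiplying over tasks and applying Chernoff's bound proves Eq. (18). The same argument applies to $\Xi'$. □

**LEMMA 2.** *Let $m\ge L$. With probability at least $1-1/(2dm)$, the following hold for all $k$ and all sets $\mathcal T$ of $k$ features.*

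*(a) $|\sum_i\xi_{ji}|\le C\sqrt{mL}$ for every $j$.*

*(b) $|\sum_{j\in\mathcal T}\sum_{i\in\mathcal I}\xi_{ji}|\le Cm\Phi(k)$ whenever $|\mathcal I|\ge m-2c$.*

*(c) For all $\boldsymbol\alpha\in[0,1]^m$ with $\|\boldsymbol\alpha\|^2\le2c$ and all vectors $\mathbf g_j$ of norm at most one,*

$$\sum_i\alpha_i\Big\|\sum_{j\in\mathcal T}\xi_{ji}\mathbf g_j\Big\|\le C\big(k\sqrt{mL}+\sqrt{mck}\big).$$

PROOF. Part (a) follows from Eq. (18) and a union bound.

For signs $(\omega_j)_{j\in\mathcal T}$, put $a_i=|\sum_{j\in\mathcal T}\omega_j\xi_{ji}|$, and let $R_l$ be the sum of the $l$ largest $a_i$. There are at most $(2d)^k(2em/l)^l$ choices of $k$ signed rows and $l$ signed columns. Apply Eq. (18) with $t=C(kL+l\log(em/l))$ and take a union bound over all choices and all $k,l$. This gives, simultaneously,

$$R_l\le C\big(l\sqrt k\log(em/l)+k\sqrt{lL}+kL\big). \tag{20}$$

Part (b) follows by subtracting the at most $2c$ omitted columns from the full row sums.

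For (c), Grothendieck's inequality bounds the left side by $2\max_{\boldsymbol\omega}\sum_i\alpha_ia_i$. The $l$-th largest $a_i$ is at most $R_l/l$, so

$$\sum_i\alpha_ia_i\le R_c+\sqrt{2c}\,\Big(\sum_{l>c}(R_l/l)^2\Big)^{1/2}.$$

By Eq. (20), the last sum is at most $C(km+k^2L\log(1/\varepsilon)+k^2L^2/c)$. The claim follows from $c\log(e/\varepsilon)\le C\sqrt{cm}$, $c\log(1/\varepsilon)\le m$ and $L\le m$. □

**LEMMA 3.** *Let $m\ge DL^3$, and let $\bar{\mathbf e}_i$ be $\mathbf e_i$ with its coordinates in $\mathcal S$ set to zero. With probability at least $1-1/(2dm)$, the matrix $N=\sum_{i\notin\mathcal O}\bar{\mathbf e}_i\bar{\mathbf e}_i^T$ satisfies Eq. (7).*

PROOF. The scores with $j\notin\mathcal S$ and $i\notin\mathcal O$ are independent centered $\chi^2_1$ variables. With probability at least $1-1/(8dm)$, all are bounded in absolute value by $B=CL\ge1$.

It suffices to consider sets $\mathcal T$ disjoint from $\mathcal S$. Fix one of size $k\le D$, and put

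$$a_i=\sum_{j\in\mathcal T}e_{ji},\qquad Y_i=\min\Big\{a_i^2-\sum_{j\in\mathcal T}e_{ji}^2,\ k^2B^2\Big\}.$$

Then $\mathbb EY_i\le0$, $\mathbb EY_i^4\le Ck^4$ and $Y_i\le kB\min(a_i^2/k,|a_i|)$. By Eq. (18), this last minimum has an exponential tail with universal constants. The inequality $e^x\le1+x+x^2e^{\max(x,0)}$ and Cauchy–Schwarz therefore give

$$\mathbb Ee^{\lambda Y_i}\le1+C\lambda^2k^2\qquad\text{for }0\le\lambda\le\kappa/(kL).$$

Since $m\ge kL^3$, we may take $\lambda=\kappa\sqrt{L/(km)}$. Thus $\sum_{i\notin\mathcal O}Y_i\le Ck^{3/2}\sqrt{mL}$, except with probability $e^{-5kL}$.

For the diagonal, $\mathbb E\exp(\min(e_{ji}^2,B^2)/B^2)\le e^{4/B^2}$. Hence $\sum_{i\notin\mathcal O}\min(e_{ji}^2,B^2)\le4m+5LB^2\le Cm$, except with probability $e^{-5L}$.

Take a union bound over $\mathcal T$ and $j$. Neither truncation is active when all scores are bounded by $B$. □

The lower bounds use the following single-task laws. Under $\mathbb P_0$, all entries of $(X,\mathbf y)$ are independent standard normal variables. Let $0<\tau\le\min(1/18,n/(2r))$ and $\rho=\sqrt{\tau/n}$. For $|\mathcal S|=r$, the law $\mathbb P_{\mathcal S}$ is that of a regression task with independent uniform weights $\pm\rho$ on $\mathcal S$, zero weights elsewhere, and noise variance $1-r\rho^2$. Under both laws $\mathbf y\sim N(0,I_n)$.

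For $\mathcal T\subseteq\mathcal S$, let $\Lambda_{\mathcal T}$ be the likelihood ratio of $\mathbb P_{\mathcal S}$ to $\mathbb P_0$ restricted to $\mathbf y$ and the rows $\mathcal T$ of $X$. Put $h_j=\Lambda_{\{j\}}-1$. From now on, $\|\cdot\|_p$ is the $L^p$ norm under the null law, and $Z_k$ is a sum of $k$ independent uniform signs.

**LEMMA 4.** *For $|\mathcal T|=k$,*

$$\|\Lambda_{\mathcal T}\|_2^2=\mathbb E(1-\rho^2Z_k)^{-n}\le\mathbb Ee^{\tau Z_k+\tau^2Z_k^2/n}\le e^{2k\tau^2}. \tag{21}$$

*In particular, $\mathrm{KL}(\mathbb P_{\mathcal S}\|\mathbb P_0)\le2r\tau^2$. Also $\|h_j\|_4\le18\tau$, and if $k\tau^2\le1$ then*

$$\Big\|\Lambda_{\mathcal T}-1-\sum_{j\in\mathcal T}h_j\Big\|_2^2\le Ck^2\tau^4. \tag{22}$$

PROOF. Let $H_l$ be the orthonormal Hermite polynomials. By Mehler's formula, one sample with correlation vector $\boldsymbol\rho$ has likelihood ratio $\sum_l\|\boldsymbol\rho\|^lH_l(\langle\mathbf x,\boldsymbol\rho\rangle/\|\boldsymbol\rho\|)H_l(y)$. Two such ratios have inner product $(1-\langle\boldsymbol\rho,\boldsymbol\rho'\rangle)^{-1}$. This proves the identity in Eq. (21).

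The first inequality uses $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. By Cauchy–Schwarz, the middle expectation is at most $e^{k\tau^2}(1-4k\tau^2/n)^{-1/4}\le e^{2k\tau^2}$.

The same expansion writes $h_j$ as a sum, over even $l\ge2$, of orthogonal polynomials of degree $2l$. Their squared norms are $\binom{n+l-1}{l}\rho^{2l}\le\tau^l$. Therefore $\|h_j\|_4\le\sum_{q\ge1}(9\tau)^q\le18\tau$.

Given $\mathbf y$, the $h_j$ are the orthogonal projections of $\Lambda_{\mathcal T}-1$ onto functions of single rows. So the left side of Eq. (22) equals $\|\Lambda_{\mathcal T}\|_2^2-1-k\|h_j\|_2^2$. Expand $\mathbb E(1-\rho^2Z_k)^{-n}$ to third order. The odd terms vanish, and the quadratic term is $k\binom{n+1}2\rho^4\le k\|h_j\|_2^2$. Taylor's remainder is at most $\mathbb E[(\tau Z_k)^4e^{6\tau|Z_k|}]\le Ck^2\tau^4$. □

The next lemma builds outliers that lower the divergence on small feature sets from order $\tau^2$ to order $\tau^4$.

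**LEMMA 5.** *Let $0<\eta<1/2$ and $D\tau^2\le1$. There is a law $\mathbb Q_{\mathcal S}$ under which $\mathbf y\sim N(0,I_n)$ and the rows outside $\mathcal S$ are standard normal and independent of everything else, with the following property. For $\mathcal T\subseteq\mathcal S$ of size $k\le D$, the likelihood ratio $\Pi_{\mathcal T}$ of $(1-\eta)\mathbb P_{\mathcal S}+\eta\mathbb Q_{\mathcal S}$, restricted to $\mathbf y$ and the rows $\mathcal T$, satisfies*

$$\|\Pi_{\mathcal T}-1\|_2^2\le CkD\tau^4/\eta^2. \tag{23}$$

PROOF. Put $\beta=(1-\eta)/\eta$, $a=\mathbb E_0[h_j^4\mid\mathbf y]^{1/4}$ and $\nu=\mathbb E_0[h_j^2\mid\mathbf y]\le a^2$. Define

$$1+g_j=\frac{(1-\beta h_j/2)^2}{1+\beta^2\nu/4}\quad\text{if }4D\beta^2a^2\le1,\qquad g_j=0\quad\text{otherwise}.$$

Since $\mathbb E_0[h_j\mid\mathbf y]=0$, the function $1+g_j$ is a conditional density. Under $\mathbb Q_{\mathcal S}$, draw the rows in $\mathcal S$ independently given $\mathbf y$, with these densities relative to $\mathbb P_0$.

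In the first case, with $x=\beta^2\nu/4$,

$$g_j+\beta h_j=\frac{x\beta h_j+\beta^2(h_j^2-\nu)/4}{1+x}.$$

Since $x/(1+x)\le\sqrt x/2$, its conditional $L^2$ norm is at most $\beta^2a^2/2$. In the second case its conditional second moment is at most $\beta^2a^2\le4D\beta^4a^4$. In both cases, therefore,

$$\mathbb E_0[(g_j+\beta h_j)^2\mid\mathbf y]\le4D\beta^4a^4,\qquad p:=\mathbb E_0[g_j^2\mid\mathbf y]\le\min(4\beta^2a^2,1/D).$$

With sums and products over $j\in\mathcal T$, write

$$\Pi_{\mathcal T}-1=\eta\sum(g_j+\beta h_j)+\eta\Big(\prod(1+g_j)-1-\sum g_j\Big)+(1-\eta)\Big(\Lambda_{\mathcal T}-1-\sum h_j\Big).$$

The first term has squared norm at most $4kD\eta^2\beta^4\,\mathbb Ea^4$. Since $kp\le1$, the second has squared norm

$$\eta^2\,\mathbb E[(1+p)^k-1-kp]\le\eta^2k^2\,\mathbb Ep^2\le16k^2\eta^2\beta^4\,\mathbb Ea^4.$$

Lemma 4 bounds the third term and gives $\mathbb Ea^4\le(18\tau)^4$. Finally, $\beta\le1/\eta$ and $k\le D$. □

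Suppose that the clean tasks follow $\mathbb P_{\mathcal S}$ and at most $c$ are rewritten. An admissible procedure retains at least $m-4c\ge m/2$ unchanged tasks. Thus

$$\operatorname{err}<r\tau/(4n)\quad\Longrightarrow\quad|\hat{\mathcal S}\cap\mathcal S|>r/2. \tag{24}$$

**LEMMA 6.** *Let $b=c\ge30$ and $\tau\ge C\sqrt{\varepsilon/r}$. Suppose an admissible procedure has $\operatorname{err}<r\tau/(4n)$ with probability at least $0.9$ on every instance. At polynomial extra cost it yields a test on $2m$ independent, identically distributed tasks, with both error probabilities at most $1/5$, between $\mathbb P_0$ and all laws within total variation distance $\varepsilon/2$ of some $\mathbb P_{\mathcal S}$.*

PROOF. Run the procedure on the first $m$ tasks. On the other $m$, compute $t_i=\sum_{j\in\hat{\mathcal S}}e_{ji}$ and, by sorting, $T=\max_{|\mathcal I|\ge m-c}\sum_{i\in\mathcal I}t_i$.

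Under an alternative, couple each task optimally with a clean task from $\mathbb P_{\mathcal S}$. By Chernoff's bound, more than $c$ tasks differ in a given half with probability at most $e^{-c/6}$. Outside this event, an adversary can carry out the coupling. So Eq. (24) gives $|\hat{\mathcal S}\cap\mathcal S|>r/2$ with probability at least $0.9-e^{-c/6}$.

Condition on the first half and on the weights. Under either hypothesis, the clean variables $\nu_i=\sum_{j\in\hat{\mathcal S}}\xi_{ji}$ are independent and centered, with variance at most $Cr$. With probability at least $0.99$, for all $|\mathcal I|\ge m-c$,

$$\Big|\sum_{i\in\mathcal I}\nu_i\Big|\le\Big|\sum_i\nu_i\Big|+\Big(c\sum_i\nu_i^2\Big)^{1/2}\le C_0\sqrt{mcr},$$

where $C_0$ is universal. Under the null this gives $T\le C_0\sqrt{mcr}$. Under the alternative, take $\mathcal I$ to be the unchanged tasks. Then Eq. (17) gives

$$T\ge(m-c)r\tau/16-C_0\sqrt{mcr}>C_0\sqrt{mcr}.$$

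The failure probabilities total at most $0.11+2e^{-5}<1/5$. □

**Proof of Theorem 1:**

Eq. (4) forces $u_j,v_i\in[0,1]$. The size bounds and the bound on $s_{ji}$ then follow from Eqs. (4), (5) and (8).

Since $M_i\succeq0$ and $v_i\le1$, every vector $\mathbf a$ satisfies $(\sum_js_{ji}a_j)^2\le\mathbf a^TM_i'\mathbf a$. By Eq. (5), the left side of Eq. (9) is at most $\sum_{j,l\in\mathcal T}N_{jl}$. The diagonal contributes at most $Amk$. If $k\le D$, the other entries contribute at most $Ak^{3/2}\sqrt{mL}\le Amk$. If $k>D$, averaging Eq. (7) over the $D$-subsets of $\mathcal T$ bounds their contribution by

$$\frac{k(k-1)}{D(D-1)}AD^{3/2}\sqrt{mL}\le2Ak^2\sqrt{mL/D}.\qquad\square$$

**Proof of Theorem 2:**

Work on the event of Lemma 2. Outside the rows $\mathcal S$ and the columns $\mathcal O\cup\mathcal B$, the observed scores equal $\xi_{ji}$. By Lemma 2(b), the pair $(\mathcal S,\mathcal O\cup\mathcal B)$ satisfies Eq. (3).

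For any solution, take $\mathcal T=\mathcal S\setminus\hat{\mathcal S}$ and $\mathcal I=\mathbb N_m\setminus(\hat{\mathcal O}\cup\mathcal B)$. Eqs. (3) and (17) and Lemma 2(b) give

$$\frac14\sum_{j\in\mathcal T}\sum_{i\in\mathcal I}\theta_{ji}\le(A+C)m\Phi(r).$$

Since $\theta_{ji}\ge n\rho_{ji}^2/2$, Eq. (11) follows. □

**Proof of Theorem 3:**

Work on the events of Lemmas 2 and 3. Let $\mathbf u$ and $\mathbf v$ indicate the complements of $\mathcal S$ and $\mathcal O\cup\mathcal B$. Take $G=(1,\mathbf u)(1,\mathbf u)^T$, $M_i=v_iG$, and $N$ as in Lemma 3. Eq. (4) and the two budgets in Eq. (5) hold by construction. The matrix inequality in Eq. (5) holds because omitting $\mathcal B$ removes positive semidefinite terms from $N$. Lemma 2(b) gives Eq. (6), and Lemma 3 gives Eq. (7).

Now take any feasible point and a set $\mathcal T$ of $k$ features disjoint from $\hat{\mathcal S}$. Below, $j$ ranges over $\mathcal T$, the $e_{ji}$ are observed scores, and the $\xi_{ji}$ come from the clean data. By Theorem 1, Eq. (17) and $s_{ji}\ge0$,

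$$\frac1{12}\sum_{j,\ i\notin\hat{\mathcal O}\cup\mathcal B}\theta_{ji}\le\sum_{j,i}s_{ji}e_{ji}-\sum_{j,\ i\in\mathcal B}s_{ji}e_{ji}-\sum_{j,\ i\notin\mathcal B}s_{ji}\xi_{ji}. \tag{25}$$

The first sum on the right is at most $Am\Phi(k)\le C(k\sqrt{mL}+\sqrt{mck})$. By Cauchy–Schwarz and Eq. (9), the second has absolute value at most

$$\Big(2Ab\big(mk+k^2\sqrt{mL/D}\big)\Big)^{1/2}\le C\big(\sqrt{mck}+mk\gamma\big).$$

For the third, let $F_i=G$ if $i\in\mathcal B$ and $F_i=G-M_i$ otherwise. Then $0\preceq F_i\preceq G$ and

$$\sum_{j,\ i\notin\mathcal B}s_{ji}\xi_{ji}=\sum_ju_j\sum_i\xi_{ji}-\sum_{j,i}(F_i)_{0j}\,\xi_{ji}.$$

Lemma 2(a) bounds the first part by $Ck\sqrt{mL}$. For the other part, put $\alpha_i=(F_i)_{00}^{1/2}\in[0,1]$, so that $\|\boldsymbol\alpha\|^2\le b+c\le2c$. Write $G$ as the Gram matrix of vectors $\mathbf g_j$ of norm at most one. Cauchy–Schwarz for $F_i$, followed by $F_i\preceq G$, gives

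$$\Big|\sum_j(F_i)_{0j}\,\xi_{ji}\Big|\le\alpha_i\Big\|\sum_j\xi_{ji}\mathbf g_j\Big\|.$$

Lemma 2(c) bounds the sum over $i$. Thus the right side of Eq. (25) is at most $Cm(k\gamma+\sqrt{\varepsilon k})$, which proves Eq. (12). Taking $\mathcal T=\mathcal S\setminus\hat{\mathcal S}$ bounds the error. □

**Proof of Theorem 4:**

In this proof $\theta_{ji}=(\lfloor n/3\rfloor-1)\rho_{ji}^2\ge n\rho_{ji}^2/8$. Let $(\hat{\mathcal S},\hat{\mathcal O})$ be the output of Step 1, and put

$$k=|\mathcal S\setminus\hat{\mathcal S}|,\qquad R=\sum_{i\notin\hat{\mathcal O}}\ \sum_{j\in\mathcal S\setminus\hat{\mathcal S}}\theta_{ji}.$$

On the event of Theorem 3, Eqs. (12) and (13) give

$$A'k\sqrt{mL}/8\le R\le C\big(k\sqrt{mL}+\sqrt{mck}\big).$$

For large $A'$, the first term on the right is at most $R/2$. Hence $R^2\le Cmck\le CmcR/(A'\sqrt{mL})$, and $R\le c\sqrt{dL}$ because $m\le d$. So at most $c$ tasks outside $\hat{\mathcal O}\cup\mathcal O$ have $\sum_{j\notin\hat{\mathcal S}}\theta_{ji}>\sqrt{dL}$.

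The second group is independent of $\hat{\mathcal S}$. By Lemma 1, with probability at least $1-1/(3dm)$, every column sum in Step 2 satisfies

$$\tfrac14\sum\theta_{ji}-C\sqrt{dL}\le\sum e_{ji}\le3\sum\theta_{ji}+C\sqrt{dL}.$$

With Eq. (14), this gives $\mathcal O\subseteq\mathcal O'$ and $|\mathcal O'|\le3c+c+c=5c$.

The third group is independent of $\mathcal O'$. With the same probability, the analogous bounds with $\sqrt{mL}$ hold for all row sums over $i\notin\mathcal O'$. Rows outside $\mathcal S$ have no signal there, and rows in $\mathcal S$ obey Eq. (13). Thus $\tilde{\mathcal S}=\mathcal S$. Finally, apply the column bound to the third group and the deterministic set $\mathbb N_d\setminus\mathcal S$. With Eq. (14), it gives $\tilde{\mathcal O}=\mathcal O$. □

**Proof of Theorem 5:**

Take

$$\tau=\min\Big\{\frac n{2r},\ \kappa\max\Big(\sqrt{\frac{\log d}m},\frac\varepsilon{\sqrt r}\Big)\Big\}.$$

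Draw $\mathcal S$ uniformly among the $r$-subsets, and draw the clean tasks from $\mathbb P_{\mathcal S}$. By Eq. (24) and averaging over $W$, it suffices to show that $\mathcal E=\{|\hat{\mathcal S}\cap\mathcal S|>r/2\}$ has probability at most $1/2$. If the data were independent of $\mathcal S$, its probability would be at most $2^r(3r/d)^{r/2}\le d^{-r/4}$.

If $\tau\le\kappa\sqrt{\log d/m}$, use no outliers. Fano's inequality and Lemma 4 give

$$\Pr(\mathcal E)\le\frac{2mr\tau^2+\log2}{(r/4)\log d}\le\frac12.$$

Otherwise $\tau\le\kappa\varepsilon/\sqrt r$. By Pinsker's inequality, $\mathbb P_{\mathcal S}$ and $\mathbb P_0$ are within total variation distance $\varepsilon/10$. The adversary couples each task with a null task, and replaces those that differ if there are at most $c$ of them. By Markov's inequality, this succeeds with probability at least $0.9$. The coupled null data are independent of $\mathcal S$, so $\Pr(\mathcal E)\le0.1+d^{-r/4}\le1/2$. □

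**Proof of Theorem 6:**

The hypotheses give $\tau\le1/18$ and $D\tau^2\le1$. Put $\eta=\varepsilon/2$. Under $\mathbb H_1$, draw $\mathcal S$ uniformly and then draw $2m$ independent tasks from the mixture of Lemma 5. Part (b) follows from Lemma 6.

For (a), condition on all responses. Under $\mathbb H_0$ the $d$ features are independent, so $f$ has an orthogonal Hoeffding decomposition $f=\sum_{|\mathcal T|\le D}f_{\mathcal T}$. Here $f_{\mathcal T}$ depends only on the responses and the features in $\mathcal T$, and integrates to zero over each of those features.

The term $f_\emptyset$ has the same mean under both laws. Let $|\mathcal T|=k\ge1$. Given $\mathcal S\not\supseteq\mathcal T$, the term $f_{\mathcal T}$ has mean zero. Given $\mathcal S\supseteq\mathcal T$, Cauchy–Schwarz and Eq. (23) bound its squared mean by

$$\|f_{\mathcal T}\|_2^2\,(1+CkD\tau^4/\eta^2)^{2m}\le\|f_{\mathcal T}\|_2^2\,d^{k/4},$$

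provided $\kappa$ is small. Since $\Pr(\mathcal T\subseteq\mathcal S)\le(r/d)^k$, another application of Cauchy–Schwarz gives

$$|\mathbb E_{\mathbb H_1}f-\mathbb E_{\mathbb H_0}f|^2\le\operatorname{Var}_{\mathbb H_0}(f)\sum_{k=1}^D\binom dk\Big(\frac rd\Big)^{2k}d^{k/4}.$$

As $r^2\le\sqrt d$, the sum is at most $\exp(d^{-1/4})-1\le2d^{-1/4}$. □

**Proof of Theorem 7:**

We use the following case of the lower bound for robust sparse mean estimation in [3]. Fix $\eta\in(0,1/2)$, and let $d=r^4$ and $\mu=\Theta(r^{-1/2})$. Under the conjecture, no polynomial-time test with both errors at most $1/5$ distinguishes $\Theta(r^{2-\alpha})$ samples of $N(0,I_d)$ from samples of

$$(1-\eta)N(\mu\mathbf 1_{\mathcal S},I_d)+\eta\,\mathbb D,$$

where the $r$-set $\mathcal S$ and the law $\mathbb D$ are unknown. We take $\eta=\varepsilon_*/4$ and turn each sample into a task.

Put $\tau=K/\sqrt r$ and $\psi_0(z)=(z^2-1)/2$, and let $\phi$ be the standard normal density. Let $\psi$ be a centered truncation of $\psi_0$, chosen below, with $|\psi|\le B$. Choose $\mu$ so that the sign of an $N(\mu,1)$ variable has mean $B\tau$. Then $\mu=\Theta(r^{-1/2})$.

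Given a sample $\mathbf x$, draw independent $z_j$ with densities $(1+\operatorname{sign}(x_j)\psi/B)\phi$, by rejection sampling. Draw an independent standard normal vector $\mathbf y\in\mathbb R^n$ and matrix $Y\in\mathbb R^{d\times n}$. Output $\mathbf y$ and

$$X=\frac{\mathbf z\mathbf y^T}{\|\mathbf y\|}+Y\Big(I-\frac{\mathbf y\mathbf y^T}{\|\mathbf y\|^2}\Big).$$

This maps $N(0,I_d)$ to $\mathbb P_0$. It maps $N(\mu\mathbf 1_{\mathcal S},I_d)$ to the law with likelihood ratio $\Lambda''=\prod_{j\in\mathcal S}(1+\tau\psi(z_j))$. We compare it with $\Lambda_{\mathcal S}$ through

$$\Lambda'=\prod_{j\in\mathcal S}e^{-\tau/2}\cosh(\sqrt\tau z_j).$$

As $r\to\infty$, the variables $\tau Z_r$ are uniformly sub-Gaussian and converge in law to $N(0,K^2)$. Eq. (21) thus gives $\limsup\|\Lambda_{\mathcal S}\|_2^2\le e^{K^2/2}$. Also $\|\Lambda'\|_2^2=\cosh^r\tau\to e^{K^2/2}$. Writing $\Lambda'$ as an average over signs and using Eq. (19), we get

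$$\mathbb E_0[\Lambda_{\mathcal S}\Lambda']=\mathbb E\exp\Big(\tau Z_r\frac{\|\mathbf y\|}{\sqrt n}-\frac{\tau^2Z_r^2}{2n}\Big).$$

By Fatou's lemma, its lower limit is at least $e^{K^2/2}$. Hence $\|\Lambda_{\mathcal S}-\Lambda'\|_2\to0$.

Next, $(e^{-\tau/2}\cosh(\sqrt\tau z)-1)/\tau\to\psi_0$ in $L^2(\phi)$. Since $\Lambda'$ and $\Lambda''$ are both products,

$$\|\Lambda'-\Lambda''\|_2^2\to e^{K^2\|\psi_0\|_2^2}-2e^{K^2\langle\psi_0,\psi\rangle}+e^{K^2\|\psi\|_2^2}.$$

Fix the truncation level so that this limit is below $\eta^2$. For large $r$, the image of the contaminated law is then within total variation distance $2\eta\le\varepsilon/2$ of $\mathbb P_{\mathcal S}$.

Finally, $r\tau/(4n)\to1/8>1/10$, and $\tau\ge C\sqrt{\varepsilon/r}$ for large $K$. By Lemma 6, a procedure as in the theorem would give a polynomial-time test for the problem of [3] from $2m$ samples. This contradicts the conjecture. □
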